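# With Unbounded Precision, ReLU Networks Store a Sequence for the Price of One Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Radhakrishnan, Belkin and Uhler observed that smaller networks suffice for associative memory when the examples are chained into sequences. We determine how large this advantage can be for ReLU networks with arbitrary real weights, on examples in $\mathbb R^d$ with a fixed number of values per coordinate. Let the network have width $k$ and depth $D$, with $d$, $D$ and $k/d$ above a constant. We prove that: (1) any $c\,k^2D^2\log(k/d)$ sequences of any common length $L$ can be stored, to any positive accuracy, as limit cycles that pass the Jacobian stability test and together attract almost every input; (2) this number is optimal up to a constant for random data with at most $2^{d/2}$ examples, so sequence encoding gains a factor $\Theta(L)$; (3) if the training loss must also be small, autoencoding wins instead, by a factor $\Omega(d/\log D)$. Finally, if attractors may lie where the network is not differentiable, width $O(d)$ and constant depth suffice to store any set of such examples exactly, with no spurious attractors. The lower bounds hold for every training method. The constructions are explicit and are not obtained by training.

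## 1 Introduction

An associative memory returns a stored pattern when given a damaged copy. Since Hopfield's work [1], such systems have been compared by their capacity. Radhakrishnan, Belkin and Uhler [2] found that ordinary overparameterized networks act as associative memories. Given $m$ cyclic sequences $(x^{(i,t)})_{t\in\mathbb Z/L}$ in $\mathbb R^d$, they train a network $f:\mathbb R^d\to\mathbb R^d$ on the loss

$$\sum_{i=1}^m\sum_{t\in\mathbb Z/L}\|f(x^{(i,t)})-x^{(i,t+1)}\|_2^2 \tag{1}$$

and retrieve the $n=mL$ examples by iterating $f$. The case $L=1$ is autoencoding, and $L\ge2$ is sequence encoding.

One of their main conclusions is that sequence encoding is more efficient. In their Figure 5, an autoencoder of width 512 needs depth 31 to store 99 of 100 images, whereas one hidden layer stores all 100 as a single sequence. Their supporting theorem uses a separate network for every step, so it does not compare network sizes.

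We ask how far this advantage can be pushed by any choice of weights. Our main finding is a law in the three quantities varied in that experiment: width $k$, depth $D$ and sequence length $L$. For quantized examples, real weights of unlimited precision, and cycles that pass the Jacobian test of [2], the number of examples that can be stored approximately is

$$n\asymp L\,k^2D^2\log(k/d). \tag{2}$$

This holds when $d$, $D$ and $k/d$ exceed a constant and the right side is at most a small multiple of $2^{d/2}$. In particular, the number of *sequences* that fit does not depend on their length.

**Having Many Attractors Is Not Enough.** A network of width $O(d)$ can round each coordinate. This makes every possible example an attractor while recording nothing about the data. A capacity statement must therefore exclude spurious attractors. Our lower bound uses this exclusion, and in our constructions almost every orbit converges to stored data.

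**The Comparison Depends on What Is Required.** The autoencoders that attain (2) can make the loss (1) arbitrarily small. The sequence encoders cannot, and among networks with small loss the comparison reverses. The Jacobian test also matters: without it, autoencoders of one fixed size store every set of quantized examples. The table summarizes the results, whose hypotheses are stated in Section 3.

| Requirement, besides no spurious attractors | Autoencoder | Sequence encoder |
|---|---|---|
| Approximate storage, Jacobian test | $\Theta(k^2D^2\log\frac kd)$ | $\Theta(Lk^2D^2\log\frac kd)$ |
| The same, with small loss | $\Theta(k^2D^2\log\frac kd)$ | $O(\frac1d k^2D^2\log\frac{kD}d)$ |
| Zero loss, asymptotic stability only | every set | $O(\frac1d k^2D^2\log\frac{kD}d)$ |

## 2 Related Work

The closest construction is Theorem 7 of [3]. It makes $n$ arbitrary real examples attractors using $(n+1)d$ ReLU units, but it acts coordinatewise and does not exclude spurious attractors. Jiang and Pehlevan [4] study attractors of trained, infinitely wide sigmoid autoencoders. Dense associative memories for patterns [5] and sequences [6] keep $d$ parameters per example. Kumar et al. [7] construct Hopfield networks with superpolynomially many long cycles, but those cycles are set by the architecture and cannot be prescribed freely.

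Feedforward memorization by ReLU networks is well understood [8, 9, 10]. A network with $W$ parameters and depth $D$ fits $O(WD\log W)$ arbitrary bits [8]. Iteration increases this number [11], and looped networks can run programs [12]. Recent preprints give sharp trade-offs between size, number of iterations and approximation error [13, 14].

These results concern the output after a given number of steps. In our setting retrieval may take arbitrarily long, the only state is the $d$-dimensional image, and stability and the absence of other attractors are part of the task. We know of no earlier sharp capacity bound in this setting. By (2), the stable cycles hold about $dL$ times as many bits as one forward pass can fit, up to logarithms.

Several of our tools are borrowed. Storing a tape in one real number comes from Siegelmann and Sontag [15]. Lookup tables followed by bit extraction are standard [8, 9]. Our counting lemma adapts Warren's argument [16], and Proposition 1 is a routine application of the layerwise counting in [8].

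## Background from Dynamical Systems

Fix $q\ge2$ and let $\mathcal X=\{0,\dots,q-1\}^d$, with $d\ge2$. For instance, $q=256$ gives 8-bit images. Constants $c,C>0$, including those in $O(\cdot)$, depend only on $q$. Logarithms are in base 2.

A *network of width $k$ and depth $D$* is a fully connected ReLU network with biases and at most $D$ hidden layers of at most $k$ units each. A *dataset* consists of $m$ sequences of length $L$ in $\mathcal X$, extended periodically in $t$. It is *random* if its $n=mL$ entries are drawn uniformly without replacement.

**Definition.** A periodic orbit $(z_t)$ of $f$, of period $P$, is a **certified cycle** if $f$ is differentiable at every $z_t$ and the Jacobian of $f^P$ at $z_0$ has spectral radius less than 1.

This is the test in Propositions 1 and 2 of [2]. A certified cycle attracts an open set.

**Definition.** Let $0\le\varepsilon<1/2$. A network **stores** a dataset with accuracy $\varepsilon$ if:

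1. for every $i$, some certified cycle with $z_{t+L}=z_t$ satisfies $\|z_t-x^{(i,t)}\|_\infty\le\varepsilon$ for all $t$;
2. every certified cycle is within $\varepsilon$, in the same sense, of a time shift of one of the sequences.

## 3 Theoretical Analysis of Capacity

We state the results and outline the arguments. Full proofs are in Appendices A–D.

**Proof that a sequence costs no more than one example.** A change of coordinates frees $\Theta(d)$ real registers without visibly changing an image. We use them as an address, a clock and tapes. Each iteration reads the next frame from the tapes.

Reading a tape expands errors, which works against stability. We therefore pass the tapes down a chain once per period and reload the first one from a weight. Every error then leaves the chain in finite time. A search phase, which runs only once, selects the address from the input.

**Theorem 1.** *Let $d\ge C$, $D\ge C$, $k\ge Cd$, $L\ge1$ and $0<\varepsilon\le1/4$. Every dataset with*

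$$m\le c\,k^2D^2\log(k/d)$$

*is stored with accuracy $\varepsilon$ by a network $f$ of width $k$ and depth $D$ with the following properties.*

*(a) Almost every point of $\mathbb R^d$ reaches a stored cycle in finitely many steps. On these cycles the Jacobian of $f^L$ is nilpotent.*

*(b) Every $y\in\mathcal X$ reaches the cycle of a sequence containing a Euclidean nearest neighbor of $y$ in the dataset. So do all but an $\varepsilon$-fraction, by volume, of the points $z$ with $\|z-y\|_\infty\le1/3$.*

*(c) $\|f(y)-y\|_\infty\le\varepsilon$ for all $y\in\mathcal X$. In particular, for $L=1$ the loss (1) is at most $nd\varepsilon^2$.*

**Proof that no choice of weights does better.** We count the possible sets of rounded certified cycles. Bounds on the VC dimension do not apply directly, because the cycle points move with the weights. Treating all $2^{kDL}$ activation itineraries as possible would lose a factor of about $k/d$. We avoid this loss by counting only lists of itineraries that can occur together in one network.

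**Theorem 2.** *Let $k\ge2d$, $D,L\ge1$ and $n=mL\le2^{d/2}$. Suppose that*

$$m\ge C\,k^2D^2\log(k/d).$$

*With probability at least $1-2^{-dn/4}$, no network of width $k$ and depth $D$ stores a random dataset with any accuracy $\varepsilon<1/2$.*

Theorems 1 and 2 together give (2).

**Proof that small training loss reverses the comparison.** The sequence encoder of Theorem 1 obtains the next frame from small deviations in the current one. The loss (1) presents clean frames, which carry no such information.

**Proposition 1.** *Let $k\ge2d$, $D\ge1$, $L\ge2$ and*

$$\frac Cd\,k^2D^2\log(kD/d)\le n\le2^{d/2}.$$

*With probability at least $1-2^{-dn/12}$, every network of width $k$ and depth $D$ has loss (1) at least $1/4$ on a random dataset.*

Since $\log(kD/d)\le\log(2D)\log(k/d)$, comparison with Theorem 1(c) gives the following.

**Corollary 1.** *Let $d,D,k/d\ge C$ and $Ck^2D^2\log(k/d)\le2^{d/2}$. Fix a loss threshold in $(0,1/4)$. Among networks of width $k$ and depth $D$ that meet the threshold, autoencoders can store $\Omega(d/\log D)$ times as many random examples as sequence encoders.*

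**Proof that attractors at kinks escape the capacity bound.** Near a point of nondifferentiability, a ReLU network is positively homogeneous but need not be linear. It can therefore run a whole computation at an arbitrarily small scale. We let this computation check whether the point belongs to the dataset. The perturbation shrinks if it does, and almost always grows if it does not.

**Theorem 3.** *Let $d\ge C$. For every nonempty $S\subseteq\mathcal X$ there is a network $f$ of width $Cd$ and depth $C$ such that:*

*(a) every $x\in S$ satisfies $f(x)=x$, is Lyapunov stable, and attracts all $z$ with $\|z-x\|_\infty\le c$;*

*(b) the orbit of almost every $z\in\mathbb R^d$ converges to a point of $S$.*

*Example.* Take $\lfloor2^{d/2}\rfloor$ random examples. An autoencoder with $O(d^2)$ parameters has zero loss and has exactly these examples as attractors, in the sense defined in [2]. With high probability, exponentially many parameters are needed if the attractors must be certified (Theorem 2), or if the examples are fitted as one sequence (Proposition 1).

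## 4 Discussion

For approximate storage in certified cycles, the advantage of sequence encoding observed in [2] can be raised to a factor of order $L$ and no further, in the range covered by (2). A network that attains this factor on random data cannot have small loss (1).

**Precision.** The constructions use exact arithmetic, large weights and weights with many digits. High precision is necessary: counting datasets as in Appendix C shows that $W$ weights of $b$ bits each require $Wb=\Omega(nd)$. Our results concern the number of parameters, and we claim no robustness to noise injected during iteration.

**Retrieval.** Recall in Theorem 1(b) is a linear search taking $O(dLk^2D^2\log(k/d))$ iterations. Theorem 3 guarantees basins of constant radius but not nearest-neighbor recall.

**Training and Small Depth.** We do not show that gradient descent finds these networks, so our results do not contradict the experiments in [2]. The constructions also need depth above a constant. The sharp capacity of one hidden layer remains open.

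## Appendix A. Building Blocks

Below, *PL* means continuous and piecewise affine with finitely many pieces. A univariate PL function with $b$ breakpoints can be computed with width $O(b)$ and depth 1, or with width $O(1)$ and depth $O(b)$. Functions with common breakpoints can share their units. Write $\operatorname{ramp}(x)=\min(1,\max(0,x))$.

**Switches.** For $g\in[0,1]$ and $|u|,|v|\le M$, put

$$\operatorname{sel}(g;u,v)=v+\max\bigl(-2Mg,\ \min(u-v,\,2Mg)\bigr).$$

This equals $v$ when $g=0$ and $u$ when $g=1$. It always lies between $u$ and $v$, and it is always one of $u$ and $v\pm2Mg$. We apply it to vectors coordinatewise.

We test equalities and inequalities between integers by PL functions with values in $[0,1]$ that are constant near each integer. A conditional assignment of a bounded quantity thus costs $O(1)$ units.

**Tapes.** Encode words over $\{0,\dots,Q-1\}$ by

$$[\emptyset]=\tfrac12,\qquad[\beta\omega]=\frac{2\beta+[\omega]}{2Q}.$$

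The code of a word starting with $\beta$ lies in the interior of $I_\beta=[\beta/Q,(\beta+\frac12)/Q]$. These intervals are disjoint. Hence one layer of $O(Q)$ units computes a bounded function $\operatorname{pop}$, affine on each $I_\beta$, with $\operatorname{pop}([\beta\omega])=[\omega]$. The same units give any functions of the first letter, as bounded maps that are constant on each $I_\beta$.

**Null Sets.** For a PL function $F:\mathbb R^d\to\mathbb R$, let $V(F)$ be the finite set of its values on pieces where it is constant. If $E\subset\mathbb R$ is null and disjoint from $V(F)$, then $F^{-1}(E)$ is null.

**Lemma 1 (registers).** *Let $d\ge4$ and $r=\lfloor d/4\rfloor$. There is a PL homeomorphism $\Phi:z\mapsto(p,h)\in\mathbb R^r\times\mathbb R^{d-r}$ such that:*

- *$\Phi$ acts separately on $r$ blocks of at most 7 coordinates;*
- *$\Phi$ and $\Phi^{-1}$ have width $O(d)$ and depth $O(1)$, and are $C$-Lipschitz in the sup norm;*
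- *for $x\in\mathcal X$, $\Phi(x)=(p(x),0)$ with $p_j(x)\in\{0,\dots,q^7-1\}$;*
- *$\Phi^{-1}$ is affine near $(p(x),h)$ for all $x\in\mathcal X$ and all $h$.*

*Proof.* Split the coordinates into $r$ blocks of sizes between 4 and 7. On a block $(z_0,\dots,z_{b-1})$, set $p=\sum_iq^iz_i$ and $h_i=z_i-g_i(p)$ for $1\le i<b$. Here $g_i$ is a fixed PL function equal to the $i$th base-$q$ digit of $v$ near each integer $0\le v<q^b$. The inverse is $z_i=h_i+g_i(p)$ for $i\ge1$, and $z_0=p-\sum_{i\ge1}q^iz_i$. All claims follow from these formulas. ∎

**Staircases and Clocks.** Let $\zeta\in(1/3,1/2)$ and $0<\eta<1/(3L+3)$. For a range of integers $\{v_0,\dots,v_1\}$, define

$$\operatorname{stair}(a)=v_0+\sum_{v=v_0}^{v_1-1}\operatorname{ramp}\bigl((a-v-\zeta)/\eta\bigr).$$

It equals $v$ on $[v-\frac13,v+\frac13]$ for each $v$ in the range.

Put $\xi=L-2+\zeta$. Define $\kappa(t)=\max(t,-1)+1$ for $t\le\xi$ and $\kappa(t)=0$ for $t\ge\xi+\eta$, and interpolate linearly on $J=[\xi,\xi+\eta]$. Then $\kappa(t)=t+1\bmod L$ on $\{0,\dots,L-1\}$. The map is affine near these integers and constant near $L-1$.

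**Lemma 2.** *For each of these maps there is a null set $E\subset\mathbb Z+[\zeta,\zeta+\eta]$ with the following property. From any point outside $E$, the staircase reaches an integer of its range, and the clock reaches $0$, in finitely many steps.*

*Proof.* The staircase maps the ramp above $v$ onto $[v,v+1]$ with slope $1/\eta>1$. Every point of that ramp except its fixed point eventually leaves it and is then sent to an integer.

For the clock, let $N$ be the set of points of $J$ that never reach $0$. An orbit in $[-1,\xi)$ increases by unit steps, and if it jumps over $J$ it is sent to $0$. Thus $\kappa(N)\subseteq\bigcup_{i=0}^L(N-i)$. The slope on $J$ has absolute value at least $1/(3\eta)$. So the Lebesgue measure satisfies $|N|/(3\eta)\le(L+1)|N|$, which forces $|N|=0$. Take $E=N+\mathbb Z$. ∎

## Appendix B. Proof of Theorem 1

Let $K=\lfloor k/C_0\rfloor$ and $H=\lfloor D/C_0\rfloor$. Let $\ell$ be the largest integer with $dq^{7\ell}\le K$, and put $Q=q^{7\ell}$. We build a network of width $O(K)$ and depth $O(H)$, which fits when the constant $C_0$ is large.

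An *address* is a tuple $a\in[K]\times[K]\times[H]\times[H]\times[\ell]$. Under the hypotheses, the number of addresses is $K^2H^2\ell\ge c\,k^2D^2\log(k/d)$. Assign a sequence $x^{(a,\cdot)}$ to each address, using every sequence at least once.

**Step 1: Playing a sequence.** Regard each of the $Q$ letters as an $\ell$-tuple of integers in $[0,q^7)$. For each $(a_1,a_2,a_3)$, form a word whose positions are the triples

$$(j,t,a_4)\in[r]\times\{0,\dots,L-1\}\times[H]$$

in lexicographic order. Component $a_5$ of the letter at $(j,t,a_4)$ is $p_j(x^{(a,t)})$. Let $\omega(a_1,a_2,a_3)$ be the code of this word.

A *player* has state $w=(a,t,s_1,\dots,s_r)\in\mathbb R^{r+6}$. Call $a_1,\dots,a_5,t$ its *control registers*. In the *legal state* $w(a,t)$, the tape $s_j$ is the code of the suffix starting at $(j,t,1)$. Define maps $\operatorname{Out}$ and $\operatorname{Play}$ as follows.

1. Pop each tape $H$ times, and call the result $s_j^+$. Let $\operatorname{Out}(w)_j$ be component $a_5$ of the $a_4$th letter removed.
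2. If $t\ne L-1$, replace $s_j$ by $s_j^+$. If $t=L-1$, replace $s_1$ by $\omega(a_1,a_2,a_3)$, and replace $s_j$ by $s_{j-1}^+$ for $j\ge2$. We call the latter a *reload*.
3. Apply the appropriate staircase to each $a_i$, and apply $\kappa$ to $t$.

The tests and switches of Appendix A extend these rules to PL maps on all of $\mathbb R^{r+6}$, bounded independently of $\zeta$ and $\eta$. By construction,

$$\operatorname{Out}(w(a,t))=p(x^{(a,t)}),\qquad\operatorname{Play}(w(a,t))=w(a,t+1\bmod L).$$

Operation 1 takes width $O(rQ)=O(K)$ and depth $O(H)$. To compute $\omega$, first compute the indicators $\mathbf 1[a_1=v]$. For fixed $i\in[H]$, the $K$ numbers

$$\sum_v\omega(v,b,i)\,\mathbf 1[a_1=v],\qquad b\in[K],$$

are linear in these indicators. Then $K$ switches select the one with $b=a_2$. Do this for $i=1,\dots,H$ in turn, keeping the result when $i=a_3$. This takes width $O(K)$ and depth $O(H)$, as does operation 3.

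Suppose the control registers hold an address and a clock value in $\{0,\dots,L-1\}$. Whatever the tapes contain, induction on $j$ shows that $s_1,\dots,s_j$ are correct from the $j$th reload onward. So the state is legal after $r$ reloads.

**Step 2: Searching.** Given $p(y)$ with $y\in\mathcal X$, the following program loads the legal state of a nearest example into $w$. Its auxiliary registers $v$ hold a second player, a step counter and the best squared distance so far. The second player uses fixed values of $\zeta$ and $\eta$.

The first step initializes $w$ and $v$, with best squared distance $dq^2$. Then, for each address in turn, the second player starts at clock value $0$ and runs for $(r+1)L$ steps. In each of the last $L$ steps its state is legal, and the program computes $\|y-x^{(a,t)}\|_2^2$. If this improves on the best value, the program records it and copies the second player's state into $w$. The value $p(y)$ is never changed. The program ends after

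$$T=1+(r+1)LK^2H^2\ell$$

steps.

The squared distance is a sum over blocks of functions of the bounded integers $p_j(y)+q^7p_j(x^{(a,t)})$. So one step needs one player update and $O(d)$ integer tests, switches and tables of constant size.

One step is therefore computed by a network $\operatorname{Search}(p,\hat\tau,w,v)$ of width $O(K)$ and depth $O(H)$, which returns the new $(p,w,v)$. The input $\hat\tau=0$ signals initialization. We clip the inputs and outputs to a range containing all values of a correct run. This network does not depend on the parameters $\zeta,\eta$ of the first player.

**Step 3: Assembling the network.** Add a timer register $\tau$. Let $\psi:\mathbb R\to[0,T+1]$ be the PL function that equals $\tau$ on $[0,T+1]$, equals $T+1$ on $[T+1,T+3]$, vanishes outside $[0,T+4]$, and is affine on $[T+3,T+4]$. Put $\hat\tau=\psi(\tau)$ and $g=\operatorname{ramp}(\hat\tau-T+1)$. Update by

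$$\tau'=\hat\tau+1,\qquad(p',w',v')=\operatorname{sel}\Bigl(g;\ (\operatorname{Out}(w),\operatorname{Play}(w),0),\ \operatorname{Search}(p,\hat\tau,w,v)\Bigr). \tag{3}$$

Both branches are bounded by some $M\ge T+4$ independent of $\zeta,\eta$, and we use this $M$ in the switch. There are $2r+O(1)\le d-r$ registers. Unused ones are set to zero.

Let $\lambda=\varepsilon/(CM)$. On input $z$, the network reads $(\tau,w,v)$ from $h(z)/\lambda$. It obtains $p$ by applying $\Phi$ to the coordinatewise rounding of $z$, computed with a fixed staircase. It then applies (3) and returns

$$f(z)=\Phi^{-1}\bigl(p',\ \lambda(\tau',w',v')\bigr).$$

The registers pass exactly from one iteration to the next. If $p'=p(y)$ with $y\in\mathcal X$, then $\|f(z)-y\|_\infty\le\varepsilon$, so the next rounding returns $y$. Along every orbit,

$$\hat\tau_j=\min(\hat\tau_0+j,\ T+1). \tag{4}$$

**Step 4: Stability and recall.** For each address, the points

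$$z_t=\Phi^{-1}\bigl(p(x^{(a,t)}),\ \lambda(T+2,\,w(a,t+1),\,0)\bigr)$$

form a cycle within $\varepsilon$ of $x^{(a,\cdot)}$. Near these points $g=1$, the player's tests are constant, and its pops and clock are affine. Thus $f$ is affine near each $z_t$.

A sufficiently small perturbation disappears from the timer, the address and $v$ in one step. It disappears from the clock at the first reload and from all tapes after $r$ reloads, and it never changes $\operatorname{Out}$. Hence $f^{(r+1)L}$ is constant near each $z_t$, and the Jacobian of $f^L$ there is nilpotent.

Suppose $\|z-y\|_\infty\le1/3$ and $\tau(z)\notin(0,T+4)$. Then $\hat\tau_0=0$, the search runs correctly, and after $T+2$ steps the orbit is on the cycle of a nearest example. This covers $z=y$, whose first step also gives (c).

The excluded points have one coordinate of $h(z)$ in an interval of length $\lambda(T+4)$. Since $\Phi$ is bi-Lipschitz on a block of at most 7 coordinates, they form a fraction $O(\lambda M)$ of the cube around $y$. This is at most $\varepsilon$ by the choice of $\lambda$, which proves (b).

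**Step 5: Almost every orbit.** It remains to choose $\zeta,\eta$ for the first player. Let $f_0$ be the map obtained by setting $g=0$ in (3). For each control register of the first player, let $c_j(z)$ be its value at $f_0^j(z)$. Let $g_j(z)$ be the gate at time $j$, as determined by (4).

Let $\mathcal F$ consist of all the functions $c_j$ and $c_{j+1}\pm2Mg_j$ for $0\le j\le T$. This is a finite family of PL functions, independent of $\zeta,\eta$.

By (4), the gate is nondecreasing, equals 1 from time $T$ onward, and lies in $(0,1)$ at most once. While it is $0$, the orbit follows $f_0$. At a step with $0<g_j<1$, each control register receives either its staircase or clock update of $c_j(z)$, or one of the values $c_{j+1}(z)\pm2Mg_j(z)$. Once the gate is 1, each control register evolves by its own map. So each control register eventually follows the staircase or clock orbit of $F(z)$ for some $F\in\mathcal F$.

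Choose $\zeta$, and then a small $\eta$, so that $\mathbb Z+[\zeta,\zeta+\eta]$ avoids the finite set $\bigcup_{F\in\mathcal F}V(F)$. For almost every $z$, no $F(z)$ lies in an exceptional set of Lemma 2. The control registers then reach an address and the clock value $0$. By Step 1, the orbit reaches one of the cycles of Step 4.

This proves (a). Any other certified cycle would attract an open set, so there is none. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 1

Signs take values in $\{-,0,+\}$. We use three published facts.

- A subset of $\mathbb R^W$ defined by polynomial equations of degree at most $\Delta$ has at most $\Delta(2\Delta-1)^{W-1}$ connected components [17].
- Consider finitely many affine functions on $\mathbb R^d$, and form their coefficient matrix with an extra row for the constant function 1. The signs of all minors of this matrix determine which sign vectors the functions attain. This is the fact that a chirotope determines its covectors [18, Chapter 3]. We call these *the minors of the family*.
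- (Schur–Cohn [19].) A monic real polynomial of degree $d$ has all its roots in the open unit disc if and only if $d$ fixed polynomials in its coefficients, each of degree at most $2d$, are positive.

**Lemma 3.** *Let $\theta_1,\dots,\theta_N\in\mathbb R^W$, and let $\mathcal A_1,\dots,\mathcal A_N$ be finite sets of polynomials of degree at most $\Delta$, where $\Delta\ge1$. Suppose that for $i\ne j$ some $P\in\mathcal A_i\cap\mathcal A_j$ has different signs at $\theta_i$ and $\theta_j$. Let $B$ be the number of sets of at most $W$ polynomials that are contained in some $\mathcal A_i$. Then $N\le B(8\Delta)^W$.*

*Proof.* For each polynomial $P$, choose $\delta_P>0$ smaller than every nonzero $|P(\theta_i)|$. Call $\pm\delta_P$ and $\pm\delta_P/2$ its *levels*. A polynomial map $\mathbb R^W\to\mathbb R^{W+1}$ has null image. We may therefore choose the $\delta_P$ so that no point puts $W+1$ distinct polynomials at their levels.

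Define $U_i$ by requiring, for each $P\in\mathcal A_i$, that $P\ge\delta_P$, $P\le-\delta_P$ or $|P|\le\delta_P/2$, according to the sign of $P(\theta_i)$. The sets $U_i$ are closed, nonempty and pairwise disjoint.

Choose a point of $U_i$ at which as many constraints as possible are equalities. Let $Z$ be the variety defined by these at most $W$ equations. By maximality, no other constraint is an equality anywhere on $Z\cap U_i$. So $Z\cap U_i$ is both open and closed in $Z$, and $U_i$ contains a component of $Z$.

There are at most $4^WB$ possible varieties, each with at most $(2\Delta)^W$ components. Disjointness of the $U_i$ gives the bound. ∎

Taking all $\mathcal A_i$ equal gives a bound of Warren's type: $s$ polynomials of degree at most $\Delta$ in $W$ variables attain at most

$$\bigl(8e\Delta(1+s/W)\bigr)^W \tag{5}$$

sign vectors.

**Proof of Theorem 2.** Since $k\ge2d$, we can pad every network to exactly $D$ layers of $k$ units. With dummy variables, its parameters form a vector $\theta\in\mathbb R^W$, where $W=4k^2D$. Put $\Lambda=d\log(k/d)\ge d$. The hypotheses imply $D,L\le2^d$.

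*Patterns.* A *pattern* is a vector $\sigma\in\{0,1\}^{kD}$. Replace each ReLU by multiplication by its bit. Each preactivation becomes an affine function of the input, which we call a *formal preactivation*, and the output becomes $A_\sigma z+b_\sigma$. All coefficients are polynomials in $\theta$ of degree at most $D+1$.

Let $R_\sigma$ be the set of inputs where the formal preactivations with bit 1 are positive and the others are nonpositive. These convex sets partition $\mathbb R^d$. Call $\sigma$ *feasible* for $\theta$ if $R_\sigma\neq\emptyset$, and *full* if $R_\sigma$ has interior.

*Polynomials.* Let $\mathcal A(\theta)$ consist of the following.

1. For each feasible pattern, the minors of its family of formal preactivations.
2. For each pair of feasible patterns, the entries of $A_\sigma-A_{\sigma'}$.
3. For each $L$-tuple $\sigma_0,\dots,\sigma_{L-1}$ of feasible patterns, write the composed affine map as $Az+b$. Include $\det(I-A)$ and the Schur–Cohn polynomials for the characteristic polynomial of $A$.
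4. For each such tuple, set $z_0=(I-A)^{-1}b$ and $z_{t+1}=A_{\sigma_t}z_t+b_{\sigma_t}$. Include $\det(I-A)F(z_t)$ for $0\le t<L$, written as a polynomial by Cramer's rule. Here $F$ is any formal preactivation of a feasible pattern, or any coordinate minus a half-integer in $[0,q]$.

All degrees are at most $\Delta=Cd^2DL$.

*These polynomials determine the cycles.* Suppose $\theta$ and $\theta'$ each store a dataset and give the same signs to all members of $\mathcal A(\theta)\cap\mathcal A(\theta')$.

We first show, by induction on layers, that they have the same feasible patterns. Suppose a choice of bits for the first $i$ layers is feasible for both. The formal preactivations through layer $i+1$ depend only on these bits, so their minors belong to both sets. The feasible extensions to layer $i+1$ therefore agree. It follows that $\mathcal A(\theta)=\mathcal A(\theta')$.

The full patterns also agree. Indeed, $\sigma$ is full exactly when some point of $R_\sigma$ makes every formal preactivation nonzero, apart from those that vanish identically. Item 1 determines this.

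The closure of a nonempty $R_\sigma$ is given by the corresponding weak inequalities, and the closures of the full regions cover $\mathbb R^d$. The network is differentiable at $z$ exactly when all full regions whose closures contain $z$ have the same matrix $A_\sigma$.

Hence the certified cycles with $z_{t+L}=z_t$ come precisely from the tuples of full patterns for which:

- $A$ has spectral radius less than 1;
- each $z_t$ lies in $\overline{R_{\sigma_t}}$;
- the differentiability condition holds at each $z_t$.

Items 2–4 determine these conditions and the rounding of each $z_t$. So $\theta$ and $\theta'$ store the same dataset, up to reordering and shifting its sequences. Lemma 3 therefore applies to one parameter vector for each storable dataset, counted up to these symmetries.

*Counting.* Each member of $\mathcal A(\theta)$ is specified by $L+1$ feasible patterns and a label saying which polynomial to form. The number of labels is at most

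$$(CkD/d)^{d+1}+C(LkD+d^2)\le2^{CLD\Lambda}.$$

We next count the lists of $N_0=W(L+1)$ patterns that are all feasible for a single $\theta$. Reveal them one layer at a time. Given the earlier layers, the next layer provides $N_0$ families of $k$ affine functions. These have at most $N_0(Ck/d)^{d+1}$ minors in total, of degree at most $(d+1)D$. By (5) and $D,L\le2^d$, the minors attain at most $2^{CW\Lambda}$ sign vectors.

Once those signs are fixed, so is the set of sign vectors attained by each family. By (5) in $d$ variables, each such set has size at most $(Ck/d)^d\le2^{C\Lambda}$. One layer thus contributes a factor of at most $2^{CW\Lambda+CN_0\Lambda}$, and there are at most $2^{CWLD\Lambda}$ lists.

Including the labels gives $B\le2^{CWLD\Lambda}$. By Lemma 3, the number of storable datasets is at most

$$2^{C\,dL\,k^2D^2\log(k/d)}\le2^{dn/4},$$

provided the constant in the theorem is large enough.

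Up to reordering and shifts, a random dataset is uniform on a set of size at least $\binom{q^d}{n}\ge2^{dn/2}$. So it is storable with probability at most $2^{-dn/4}$. ∎

**Proof of Proposition 1.** Choose $N=m\lfloor L/2\rfloor\ge n/3$ disjoint pairs of consecutive entries, and condition on the first entry of each pair. The list of second entries is uniform on a set of size at least $(q^d-n)^N\ge2^{dn/6}$. A network with loss below $1/4$ must produce this list after rounding.

Apply (5) successively to the $D$ hidden layers and to the output thresholds, on the $N$ fixed inputs. Given the earlier signs, each stage involves at most $qnk$ polynomials of degree at most $D+1$. So the number of rounded output lists is at most

$$\bigl(CD(1+nk/W)\bigr)^{W(D+1)}.$$

Put $b=nd/(k^2D^2)$. The logarithm of this bound is $O\bigl(k^2D^2(\log(kD/d)+\log b)\bigr)$. When $b\ge C\log(kD/d)$, this is at most $bk^2D^2/12=dn/12$. The probability that some network produces the list is thus at most $2^{-dn/12}$. ∎

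## Appendix D. Proof of Theorem 3

We work in the coordinates $(p,h)$ of Lemma 1. We use $O(1)$ registers and set the others to zero. All staircases and clocks have fixed parameters, except for the alarm in Step 3.

**Step 1: A membership test.** Give $y\in\mathcal X$ the integer name $P(y)=\sum_jq^{7(j-1)}p_j(y)$. Write the binary names of the elements of $S$ on a tape, each followed by a separator. Let $T$ be the length of the tape.

The test has a state $w$ consisting of the tape, an accumulator and a bit $\operatorname{miss}(w)$. In the initial state $w_0$, the accumulator is $0$ and the bit is $1$. Each step pops a letter. A digit is appended to the accumulator. At a separator, the bit is cleared if the accumulator equals $P$, and the accumulator is reset.

After rescaling and clipping, one step is a constant-size network $\operatorname{Test}(P,w)$ with values in $[0,1]^3$, and $w_0\in[0,1]^3$. After $T$ steps from $w_0$ with $P=P(y)$, we have $\operatorname{miss}(w)=\mathbf 1[y\notin S]$.

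**Step 2: Running the test at every scale.** Add a clock $u$, whose map $\kappa$ has period $T+1$, and a validity flag $g$. Clip $g$ and $w$ to $[0,1]$ on reading. Put

$$\rho_1=\operatorname{ramp}(4(u-T+1)),\qquad\rho_2=\operatorname{ramp}(4(u-T)+1),$$

and define

$$g^+=\max(\min(g,1-\rho_1),\rho_2),\qquad w^+=\operatorname{sel}(\rho_1;w_0,\operatorname{Test}(P,w)),$$

$$\beta=\min(g,\operatorname{miss}(w),\rho_2).$$

If $\rho_2>0$, then $\kappa(u)=0$ and $w^+=w_0$.

The registers hold a scale $s$ and the scaled quantities $|s|(u,g,w)$. Choose $\gamma>0$ with $\gamma^{T+1}=3/4$, and update these registers to

$$\gamma|s|\,\bigl[(1,\kappa(u),g^+,w^+)+\beta\,(1,0,1,w_0)\bigr]. \tag{6}$$

The bracket is a bounded, constant-size network of $(P,u,g,w)$. Multiplying its biases by $|s|$ gives a network that computes (6) from $|s|$ and $|s|(P,u,g,w)$. By continuity and boundedness, it returns zero when $s=0$.

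To supply $|s|P$, write $\operatorname{stair}(p_j)$ as the sum of its ramps $r_{j,v}(p_j)$, and feed in

$$\sum_jq^{7(j-1)}\sum_v\min\bigl(|s|,\,r_{j,v}(p_j)\bigr).$$

Here the staircase has as its range the possible values of $p_j$ on $\mathcal X$. This expression equals $|s|P(y)$ whenever $|s|\le1$ and $\|p-p(y)\|_\infty\le1/3$.

For $s\ne0$, the new scale is $\gamma(1+\beta)|s|>0$. Since $\beta>0$ implies $\rho_2>0$, the new unscaled variables are

$$u'=\kappa(u),\qquad w'=w^+,\qquad g'=\frac{g^++\beta}{1+\beta}.$$

In particular, the clock evolves independently of the other variables.

**Claim.** *Suppose $s_0\neq0$ and the input $P$ equals $P(y)$ at every step.*

*(i) If $y\in S$, then $|s_j|\le2\gamma^j|s_0|$, whatever the other registers initially contain.*

*(ii) If $y\notin S$ and the clock reaches $0$, then $|s_j|$ is unbounded.*

*Proof.* Call a state *sound* if $g=0$, or if $u\in\{0,\dots,T\}$ and $w$ is the result of $u$ test steps from $w_0$.

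Any state with $u\ge T-3/4$ has a sound successor. Indeed, $\rho_1=1$ there, so $g'>0$ forces $\rho_2>0$, and then $u'=0$ and $w'=w_0$. A sound state with $u<T-3/4$ also has a sound successor: either the flag stays zero, or one correct test step is performed.

Every clock orbit reaches $[T-3/4,\infty)$, and $\beta=0$ before its first visit. After that visit all states are sound. In a sound state, $\beta>0$ requires $u=T$ and a completed test with $\operatorname{miss}(w)=1$. So for $y\in S$, $\beta$ is positive at most once. This proves (i).

In case (ii), the clock eventually cycles through $0,\dots,T$. Each visit to $T$ sets $g=1$ and $w=w_0$, so $\beta=1$ at every later visit. The scale then grows by $2\gamma^{T+1}=3/2$ per period. ∎

**Step 3: Removing orbits that fail the test.** Fix $x_*\in S$ and put $p_*=p(x_*)$. Add an alarm register $\alpha$. Let $\mu(\alpha)=\operatorname{ramp}(10(\alpha-\zeta))$, with $\zeta\in(1/3,1/2)$ to be chosen. Update by

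$$\alpha'=\max\bigl(\mu(\alpha),\min(1,|s|)\bigr),\qquad p'=\operatorname{sel}\bigl(\operatorname{ramp}(4\alpha-3);\ p_*,\ \operatorname{stair}(p)\bigr).$$

Finally, clip every new register to $[-M\chi(p),M\chi(p)]$. Here $M\ge1$ bounds (6) for $|s|\le1$, and

$$\chi(p)=\min\Bigl(1,\ \sum_j\bigl(8|p_j-p_{*,j}|-1\bigr)_+\Bigr).$$

Conjugating by $\Phi$ gives a network $f$ of width $O(d)$ and constant depth.

If $\chi(p)<1$, then $\operatorname{stair}(p)=p_*$. Hence $p'=p_*$, and the following iterate is $(p_*,0)$. If $\alpha>3/4$ and $\chi(p)=1$, then $\alpha'=1$, and the next step sends $p$ to $p_*$. Consequently, an orbit that never reaches $x_*$ satisfies, at all times,

$$\chi(p)=1,\qquad\alpha\le3/4,\qquad|s|\le3/4,\qquad p'=\operatorname{stair}(p). \tag{7}$$

**Proof of (a).** Near $x_*$ the map is constantly $x_*$. Let $x\in S\setminus\{x_*\}$, and start within sup distance $1/8$ of $(p(x),0)$.

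By induction and part (i) of the Claim, $p=p(x)$ from the first step onward, $|s_j|\le2\gamma^j|s_0|\le1/4$, and $\alpha_{j+1}=|s_j|$. These statements also hold when $s_0=0$. By (6), the remaining registers at time $j+1$ are bounded by a fixed multiple of $|s_j|$.

Thus $(p(x),0)$ is fixed, is Lyapunov stable, and attracts this neighborhood. Since $\Phi$ is $C$-Lipschitz, the basin of $x$ contains a sup-norm ball of radius $c$.

**Proof of (b).** Consider an orbit that never reaches $x_*$, so that (7) holds. By Lemma 2, we may discard a null set of initial points and assume that $s_0\ne0$, that the clock reaches $0$, and that $p$ eventually equals $p(y)$ for some $y\in\mathcal X$.

The scale is bounded, so part (ii) of the Claim gives $y\in S$. Part (i) then shows that all registers in (6) tend to zero. It remains to treat the alarm, which satisfies $\alpha_{j+1}=\max(\mu(\alpha_j),|s_j|)$.

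Eventually $|s_j|<\zeta$. If $\alpha_j\le\zeta$ at any later time, then $\alpha_j\to0$. Otherwise the alarm eventually follows $\mu$ while staying in $(\zeta,3/4]$. It must then equal the repelling fixed point $\alpha_*=10\zeta/9$. The only preimage of $\alpha_*$ under $\mu$ is $\alpha_*$ itself. Looking at the first time the alarm takes this value, we find that either $\alpha_0=\alpha_*$ or $|s_j|=\alpha_*$ for some $j$.

By (7), $|s_j|$ agrees on these orbits with its value in the system without the alarm and the final clipping. That value is a PL function $F_j$ of the initial point and does not depend on $\zeta$. Choose $\zeta$ so that $\alpha_*$ lies outside the countable set $\bigcup_jV(F_j)$. Then $\{\alpha_0=\alpha_*\}$ and all the sets $F_j^{-1}(\alpha_*)$ are null. Hence almost every orbit converges to a point of $S$. ∎
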